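\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\let\leq\leqslant
\let\geq\geqslant

\title{Distance reconstruction of sparse random graphs\\ at the entropy bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hidden graph $G\sim G(n,p)$ has to be recovered from an oracle that reports distances between pairs of vertices. Let $\Delta=np$. Bastide proved that $O(\Delta^2n\log n)$ queries suffice in expectation when $2000\log n\leq\Delta\leq n^{1/2-\varepsilon}$. We lower this to $O(n\Delta\log n/h)$ for all $\log n\leq\Delta\leq\sqrt n$, where $h=h(n,p)$ is explicit and lies between $\Omega(\log^2\Delta/\Delta)$ and $O(1)$.

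For $(1+\varepsilon)\log n\leq\Delta\leq e^{o(\sqrt{\log n})}$ we show that $n\Delta\log n/h$ is the order of the non-adaptive query complexity. Outside narrow windows we also find the leading constant: the complexity is asymptotically the entropy of $G$ divided by the entropy of a single distance.
\end{abstract}

\section{Introduction}

Learning a graph from its distances is a basic problem in network discovery \cite{BEE} and in phylogenetics \cite{Hein}. In both settings measurements are costly, and one wants to make as few as possible. Counting information gives a natural target: the number of measurements should be the information contained in the graph divided by the information contained in one answer. We show that this target can be met for sparse random graphs.

\paragraph{Distance reconstruction setup} An algorithm knows the vertex set $V$ of an $n$-vertex graph $G$. It may query a pair $u,v$ and is then told the distance $d(u,v)$. It must output the edge set. It is \emph{non-adaptive} if it chooses all its queries before seeing any answer. Only queries are counted. For connected graphs of bounded degree, Kannan, Mathieu and Zhou \cite{KMZ} gave an algorithm with $\tilde O(n^{3/2})$ queries, which Buraczewski and Gawrychowski \cite{BG} recently improved to $n^{4/3+o(1)}$.

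\paragraph{Reconstruction of random graphs} Mathieu and Zhou \cite{MZ} reconstructed random regular graphs of constant degree with $O(n\log^2n)$ queries. Now let $G\sim G(n,p)$ and $\Delta=np$. Bastide \cite{Bas} showed that their algorithm uses $O(\Delta^2n\log n)$ queries in expectation for $2000\log n\leq\Delta\leq n^{1/2-\varepsilon}$. The lower bound he compares this with, due to \cite{KMZ}, is $\Omega(n\Delta\log n/\log\log n)$.

Krivelevich and Zhukovskii \cite{KZ} treated $\Delta\geq n^\varepsilon$. For a fixed integer $k$ and $\lambda=\Delta^{k+1}/n$, they gave a non-adaptive algorithm with $O(n\Delta e^{\lambda}\log n/\lambda)$ queries. When the diameter is $k+2$ and $p$ is away from the thresholds where it changes, they proved that the adaptive complexity is $\Theta(n\Delta/\lambda)$ and the non-adaptive complexity is $\Theta(n\Delta\log n/\lambda)$. As reported in \cite{Bas}, their non-adaptive bound extends to $\Delta\gg\log^2n$, and they asked what happens for smaller $p$.

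\paragraph{Our contribution} Put $\varphi(x)=xe^{-x}\log(e+1/x)$. Throughout the paper, $k\geq0$ is an integer maximising $\varphi(\Delta^{k+1}/n)$, and
\[
\lambda=\Delta^{k+1}/n,\qquad h=\varphi(\lambda).
\]
Heuristically $\Pr(d(u,v)>k+1)\approx e^{-\lambda}$, and $h$ is the order of the entropy of this event. We always have $\Omega(\log^2\Delta/\Delta)\leq h\leq O(1)$.

\begin{theorem}\label{thm:main}
There is an algorithm that reconstructs every graph, is not told $p$, and uses $O(n\Delta\log n/h)$ queries in expectation on $G\sim G(n,p)$ whenever $\log n\leq\Delta\leq\sqrt n$.
\end{theorem}

This improves the bound of \cite{Bas} for every $p$, by a factor between $\Omega(\log^2\Delta)$ and $\Theta(\Delta)$, and it reaches the connectivity threshold. It improves the bound $n\Delta e^\lambda\log n/\lambda$ by the factor $\log(e+1/\lambda)$, which has order $\log\Delta$ for most $p$.

Our second theorem shows that in sparse graphs no adaptivity is needed, and that the bound is then optimal. Call $p$ \emph{generic} if $\log\Delta/\Delta\leq\Delta^j/n=o(1)$ for some integer $j$. In that case $j=k+1$ and $h\sim\lambda\log(1/\lambda)$. Moreover $\lambda=\Delta^{-a}$, where $a$ is the fractional part of $\log n/\log\Delta$. Only values of $a$ within $o(1)$ of $0$ or $1$ are excluded. We write $H$ for entropy, and w.h.p.\ for ``with probability $1-o(1)$''.

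\begin{theorem}\label{thm:sharp}
Fix $\varepsilon>0$ and let $(1+\varepsilon)\log n\leq\Delta\leq e^{o(\sqrt{\log n})}$. The number of queries that is necessary and sufficient for a non-adaptive algorithm to output $G\sim G(n,p)$ w.h.p.\ is $\Theta(n\Delta\log n/h)$. If $p$ is generic, this number is
\[
(1+o(1))\,\frac{n\Delta\log n}{2\lambda\log(1/\lambda)}=(1+o(1))\,\frac{H(G)}{H(d(u,v))},
\]
where $u,v$ are two fixed vertices.
\end{theorem}

The same leading constant is available in the model of \cite{Bas}, where errors are not allowed.

\begin{corollary}\label{cor}
For generic $p$ in the range of Theorem~\ref{thm:sharp}, there is an algorithm that is always correct and uses $(1+o(1))\,n\Delta^{1+a}\log n/(2a\log\Delta)$ queries in expectation.
\end{corollary}

We do not prove a matching lower bound for adaptive algorithms, and we do not find the leading constant for non-generic $p$. The decoder in Theorem~\ref{thm:sharp} does not run in polynomial time. Also, \cite{KZ} requires $G$ to be the only graph consistent with the answers. Our lower bound applies to that stronger requirement, whereas our non-adaptive algorithm only outputs $G$ w.h.p.

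\medskip
Earlier analyses wait until a random landmark happens to rule out a given non-edge. We use the fact that a landmark at distance $k$ from one endpoint \emph{fails} to do so only with probability $O(\lambda)$. So few such landmarks are needed, and the constant $1/2$ comes from using those near both endpoints. The difficulty is that $n^{1-o(1)}$ vertices then have too few landmarks near them. We recover their neighbourhoods from a small number of random queries whose shortest paths pass through these vertices.

Landmarks and pseudo-edges come from \cite{MZ}, and the term witness from \cite{Bas}. Ceasing to query a vertex once it is resolved is an idea of \cite{KZ}. The fact that one answer constrains pairs all along a path is used in \cite{KMZ,KZ}. The elimination step is analogous to COMP decoding in group testing \cite{AJS}, here with tests of restricted size \cite{GGJZ}. D\'iaz, Hartle and Moore \cite{DHM} used the entropy of distances to bound the metric dimension of $G(n,p)$ from below, and our lower bound follows the same principle.

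\section{Preliminaries}

Logarithms are natural, $n$ is large, and $\log n\leq\Delta\leq\sqrt n$. Vertices in different components are at distance $\infty$. We write $N^l(v)$ and $N^{\leq l}(v)$ for the sphere and the ball of radius $l$ around $v$, with a subscript if the graph is not $G$. We put $\omega_v=\deg(v)/\Delta$.

Some number $\Delta^{j+1}/n$ lies in $[\frac{\log\Delta}{2\Delta},\frac{\log\Delta}2)$, and on this interval $\varphi=\Omega(\log^2\Delta/\Delta)$. Outside $(1/\Delta,\log\Delta)$ we have $\varphi=O(\log\Delta/\Delta)$. Hence
\[
h=\Omega(\log^2\Delta/\Delta),\qquad 1/\Delta<\lambda<\log\Delta,\qquad k\geq1,\qquad \Delta^k/n=\lambda/\Delta=o(1).
\]

\subsection{An Adaptive Algorithm}

\emph{Landmarks} are vertices chosen independently and uniformly from $V$. They are counted with multiplicity.

\begin{definition}
A vertex $x$ is a \emph{witness} of the pair $uv$ if $d(x,u)>d(x,v)+1$ or $d(x,v)>d(x,u)+1$. Two distinct vertices are \emph{$S$-pseudo-neighbours} if their pair has no witness in $S$.
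\end{definition}

An edge has no witness. Every vertex of $N^k(u)\setminus N^{\leq k+1}(v)$ is a witness of $uv$.

The algorithm for Theorem~\ref{thm:main} starts with all vertices \emph{active}. At time $t=1,2,\dots$ it draws a landmark $x_t$ and queries it against every active vertex. It then goes through the active vertices. If $v$ has at most $t$ active $\{x_1,\dots,x_t\}$-pseudo-neighbours, it queries $v$ against them and makes $v$ inactive.

Every edge is found when its first endpoint becomes inactive, so the algorithm is always correct. If $v$ becomes inactive at time $\tau_v\leq n$, the number of queries is at most $2\sum_v\tau_v$.

\subsection{Tools}

\begin{lemma}[Chernoff bounds, see {\cite[Chapter 2]{JLR}}]\label{lem:chernoff}
Let $X$ be a sum of independent indicators with mean $\mu$. The quantity $e^{-\mu}(e\mu/y)^y$ bounds $\Pr(X\geq y)$ for $y\geq\mu$ and $\Pr(X\leq y)$ for $0<y\leq\mu$. Also $\Pr(|X-\mu|\geq y)\leq2e^{-y^2/(2\mu+y)}$ for $y>0$. In particular, for each fixed $M$, with probability at least $1-n^{-M}$ we have $|X-\mu|=O(\sqrt{\mu\log n}+\log n)$.
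\end{lemma}

Estimates like the next one are standard; see for instance \cite{DHM}.

\begin{lemma}\label{lem:growth}
With probability $1-O(n^{-2})$, all $v\in V$ and $l\geq1$ satisfy $\omega_v\leq1+O(\sqrt{\log n/\Delta})$ and
\[
\omega_v-O(\Delta^{-1/2}+\Delta^l/n)\leq |N^l(v)|/\Delta^l\leq\omega_v+O(\Delta^{-1/2}).
\]
In particular $|N^{\leq l}(v)|=O(\Delta^l)$.
\end{lemma}

\begin{proof}
The degree bound is Lemma~\ref{lem:chernoff}. Let $z_l=|N^l(v)|/\Delta^l$, so $z_1=\omega_v$. Expose the pairs meeting $N^{\leq l-1}(v)$. Then $|N^{l+1}(v)|$ is binomial with parameters $n-|N^{\leq l}(v)|$ and $1-(1-p)^{|N^l(v)|}$. As long as $z_1,\dots,z_l$ are bounded, Lemma~\ref{lem:chernoff} and $\log n\leq\Delta$ give, with probability $1-n^{-10}$,
\[
z_l-O(\Delta^{-l/2}+\Delta^{l+1}/n)\leq z_{l+1}\leq z_l+O(\Delta^{-l/2}).
\]
The errors form geometric series. The lemma follows by induction and a union bound.
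\end{proof}

\section{Proof of Theorem \ref{thm:main}}

The key lemma describes how a sphere around one vertex meets a ball around another. Part (a) will be used when $\lambda$ is small, and part (b) when it is not.

\begin{lemma}[Main Lemma]\label{lem:main}
With probability $1-O(n^{-2})$, the following hold for all $v,x\in V$ and $i,l\geq0$ such that $\Delta^i\leq\sqrt n$ and $d(v,x)>i$.
\begin{enumerate}[(a)]
\item We have $|N^l(v)\cap N^{\leq l+i}(x)|=O\big(\Delta^l(\Delta^{l+i}/n+\gamma)\big)$. Here $\gamma$ may be taken to be $\log\Delta/\Delta$, or $\Delta^{1-(d(v,x)-i)/2}$, or, if $\Delta\leq n^{1/10}$, $1/\Delta$.
\item Suppose $\omega_v$ is at least a fixed positive constant. If $i=1$, or if $i=2$ and $\Delta=n^{o(1)}$, then $|N^{k+1-i}(v)\setminus N^{\leq k+1}(x)|=\Omega(\Delta^{k+1-i}e^{-\lambda\omega_x})$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work on the event of Lemma~\ref{lem:growth}. Each use of Lemma~\ref{lem:chernoff} below fails with probability at most $n^{-10}$, which allows a union bound over $v,x,i,l$.

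Expose the pairs meeting $N^{\leq l-1}(v)\cup N^{\leq l+i-1}(x)$. This determines the sets
\begin{gather*}
X=N^{l+i}(x),\qquad X'=X\setminus N^{\leq l}(v),\qquad Y=N^l(v)\setminus N^{\leq l+i}(x),\\
U=V\setminus\big(N^{\leq l}(v)\cup N^{\leq l+i}(x)\big).
\end{gather*}
The sets $X',Y,U$ are disjoint, and no pair between them has been exposed.

(a) Let $I_l=N^l(v)\cap N^{\leq l+i}(x)$, so that $I_0=\emptyset$. Call $y\in I_{l+1}$ \emph{new} if it has no neighbour in $I_l$, and let $J_{l+1}$ be the number of new vertices in $I_{l+1}$.

A new vertex $y$ has a neighbour in $Y$, so $d(x,y)\in\{l+i,l+i+1\}$. In the first case $y\in X'$. In the second case $y\in U$, and $y$ has a neighbour in $X$. That neighbour is at distance at least $l$ from $v$ and is not in $I_l$, so it lies in $X'$. For different $y$ these events involve disjoint sets of unexposed pairs. Thus $J_{l+1}$ is at most a sum of independent indicators with mean at most $|X||Y|(p+np^2)$. Therefore
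\[
J_j=O(\Delta^{2j+i}/n+\log n)\qquad\text{for all }j\geq1.
\]
If $\Delta\leq n^{1/10}$, the mean for $j=1$ is $O(n^{-3/10})$, and so $J_1=O(1)$. If $\Delta>n^{1/10}$, then $\log n=O(\log\Delta)$. Finally, $J_j=0$ when $2j+i<d(v,x)$.

Each vertex of $I_l$ is within distance $l-j$ of a new vertex of $I_j$, for some $1\leq j\leq l$. Hence $|I_l|=O(\sum_{j\leq l}J_j\Delta^{l-j})$. Since $\log n\leq\Delta$, all three bounds follow.

(b) Take $l=k-i$. Lemma~\ref{lem:growth} and (a) give
\[
|Y|=\Theta(\Delta^l),\qquad p|Y|=o(1),\qquad |U|=(1-o(1))n,\qquad p|X|\leq\lambda\omega_x+o(1).
\]
A vertex of $U$ with a neighbour in $Y$ and none in $X$ belongs to the set in (b). Any exposed pair between $U$ and $X$ is a non-edge. So the vertices of $U$ have this property independently, each with probability at least $(1-(1-p)^{|Y|})(1-p)^{|X|}$. The mean number of them is $\Omega(\Delta^{k+1-i}e^{-\lambda\omega_x})$.

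By Lemma~\ref{lem:chernoff}, it remains to check that this mean is much larger than $\log n$. It is at least $\Delta^{k-O(1)}$, which suffices when $k$ exceeds a large constant. Otherwise $\Delta=n^{\Omega(1)}$, $i=1$ and $\omega_x\leq1+o(1)$. The mean is then $\Omega(\Delta^{1/2})$, since $\lambda<\log\Delta$ for $k\geq2$ and $\lambda\leq1$ for $k=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm never uses more than $2n^2$ queries. So the graphs violating Lemma~\ref{lem:growth} or Lemma~\ref{lem:main} contribute $O(1)$ to the expectation, and we ignore them.

Call $v$ \emph{low} if $\omega_v<1/10$. For $v$ not low, let $\sigma_v$ be the first time at which every non-edge at $v$ has a witness among the landmarks. Then $\tau_v\leq1+\sigma_v+\deg(v)$. Let $c_0>0$ be a small constant.

Suppose first that $\lambda\leq c_0$. We have $|N^k(v)|=\Omega(\Delta^k)$. By Lemma~\ref{lem:main}(a) with $i=1$, for each non-edge $vw$ the proportion of non-witnesses in $N^k(v)$ is $O(\lambda+\log\Delta/\Delta)\leq\sqrt\lambda$. After $j$ landmarks have fallen in $N^k(v)$, some non-edge at $v$ therefore lacks a witness with probability at most $n\lambda^{j/2}$. So we need $O(\log n/\log(1/\lambda))$ such landmarks in expectation, and each takes expected time $O(\Delta/\lambda)$ to appear. Hence $\Ex[\sigma_v\mid G]=O(\Delta\log n/h)$.

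Suppose next that $\lambda>c_0$, so that $h=\Theta(\lambda e^{-\lambda})$. Given a non-edge $vw$, apply Lemma~\ref{lem:main}(b) with $i=1$ and with the endpoint of smaller degree in the role of $x$. This gives $\Omega(\Delta^ke^{-\lambda\omega_v})$ witnesses. Hence $\Ex[\sigma_v\mid G]=O(\Delta e^{\lambda\omega_v}\log n/\lambda)$. Now
\[
\Ex\, e^{\lambda\omega_v}\leq\exp\big(\Delta(e^{\lambda/\Delta}-1)\big)=O(e^\lambda).
\]
In both cases the vertices that are not low contribute $O(n\Delta\log n/h)$ in expectation.

Let $L$ be the number of low vertices, and let $\sigma$ be the maximum of $\sigma_v$ over the others. A low vertex $u$ has $\tau_u\leq\sigma+\Delta+L$. Every non-edge with an endpoint that is not low has at least $n\Delta^{-O(1)}$ witnesses, so $\Ex[\sigma\mid G]=\Delta^{O(1)}$. By Lemma~\ref{lem:chernoff}, a given vertex is low with probability at most $e^{-0.6\Delta}$. Ignoring the pair that joins them, two given vertices are both low with probability at most $e^{-1.2\Delta}$. The low vertices thus contribute at most $ne^{-0.6\Delta}\Delta^{O(1)}+n^2e^{-1.2\Delta}=o(n)$.
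\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}

From now on $(1+\varepsilon)\log n\leq\Delta\leq e^{o(\sqrt{\log n})}$, and implicit constants may depend on $\varepsilon$. Since $k\sim\log n/\log\Delta$, we have $\log\Delta\ll k\leq\Delta$. We assume the events of Lemmas~\ref{lem:growth} and~\ref{lem:main} when proving upper bounds. Our query sets will be random; by averaging, some fixed choice does as well.

\subsection{Further Tools}

Let $\kappa=\lceil\log^3\Delta\rceil$. A set of vertices is \emph{scattered} if it meets every ball of radius $2$ in $O(\kappa)$ vertices. A vertex $v$ is \emph{typical} if $|\omega_v-1|\leq1/\log\Delta$.

\begin{lemma}\label{lem:basic}
W.h.p.\ the following hold.
\begin{enumerate}[(i)]
\item $|N^l(v)|=\Theta(\Delta^l)$ for all $v$ and all $l\leq k$.
\item The atypical vertices form a scattered set, which is empty if $\Delta\geq\log^{3/2}n$.
\item Every ball of radius $3$ induces a tree plus at most one edge.
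\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:chernoff}, w.h.p.\ the minimum degree is at least $\alpha\Delta$ for some $\alpha=\alpha(\varepsilon)>0$. Lemma~\ref{lem:growth} then gives (i).

A vertex is atypical with probability $e^{-\Omega(\Delta/\log^2\Delta)}$, which gives the second part of (ii). If a ball of radius $2$ contains $\kappa$ atypical vertices, they lie on a tree with at most $2\kappa+1$ vertices. The expected number of such trees with $\kappa$ marked vertices is $n\Delta^{O(\kappa)}$. The marked vertices have independent numbers of neighbours outside the tree. Each of these numbers must deviate from its mean by $\Delta/\log\Delta-O(\kappa)$. The total probability is at most $n\Delta^{O(\kappa)}e^{-\Omega(\kappa\Delta/\log^2\Delta)}=o(1)$.

If (iii) fails, some subgraph has at most $13$ vertices and more edges than vertices. This has probability $O(\Delta^{14}/n)$.
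\end{proof}

We assume (i)--(iii) from now on.

\begin{lemma}\label{lem:avoid}
Let $B$ be scattered, $v\in V$ and $1\leq l\leq k$. For all but $O(\kappa\Delta^{l-1})$ vertices $y\in N^{\leq l}(v)$, every shortest path from $v$ to $y$ avoids $B\setminus\{v\}$.
\end{lemma}

\begin{proof}
We have $|B\cap N^j(v)|=O(\kappa\Delta^{\max(j-2,0)})$, and each vertex of this set accounts for $O(\Delta^{l-j})$ vertices $y$. Sum over $1\leq j\leq l$ and use $l\leq\Delta$.
\end{proof}

\begin{lemma}\label{lem:long}
Let $r\in\{1,2\}$, $d(u,v)>r$, $j\leq k/3$ and $l\geq0$. The number of pairs $(x,y)\in N^j(u)\times N^l(v)$ with $d(x,y)\leq j+r+l$ is $O\big(\Delta^{j+l}(\Delta^{j+r+l}/n+1/\Delta)\big)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:main}(a) with $i=r$, all but $O(\Delta^{j-1})$ vertices $x\in N^j(u)$ satisfy $d(x,v)>j+r$. For each of these apply Lemma~\ref{lem:main}(a) with $i=j+r$. This is allowed because $\Delta^{j+r}\leq n^{1/3+o(1)}$.
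\end{proof}

\begin{lemma}\label{lem:multi}
Suppose $\lambda\leq1$. For every fixed $q$ there is a constant $D$ such that the following holds w.h.p. For all $r\leq q$, all $x_1,\dots,x_r$ at pairwise distance more than $D$, and all $l_j\in\{k,k+1\}$,
\[
\Big|\bigcap_{j}N^{\leq l_j}(x_j)\Big|=O\Big(n\prod_j\frac{\Delta^{l_j}}n\Big).
\]
\end{lemma}

\begin{proof}
Put $g=2q$ and $D=3g+2$. The right-hand side has order at least $n\Delta^{-g}$, and balls of radius $k+1-g$ have $O(n\Delta^{-g})$ vertices. So it suffices to consider spheres with radii $k+1-g<l_j\leq k+1$. For non-empty $J\subseteq\{1,\dots,r\}$ and $0\leq b\leq g$, let
\[
X_J^b=\bigcap_{j\in J}N^{l_j-b}(x_j),\qquad z_J^b=\Delta^b|X_J^b|/n,\qquad \pi_J=\prod_{j\in J}\Delta^{l_j}/n\leq1.
\]
We prove $z_J^b=O(\pi_J+\Delta^{-g})$ by downward induction on $b$. The case $b=0$ gives the lemma.

For $b=g$ and $|J|=1$, use Lemma~\ref{lem:growth}. For $b=g$ and $|J|\geq2$, apply Lemma~\ref{lem:main}(a) to two of the spheres. Here $i\leq g$ and $\gamma\leq\Delta^{-g}$, so $z_J^g=O(\Delta^{-g})$.

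For $b<g$, expose the pairs meeting $\bigcup_{j\in J}N^{\leq l_j-b-2}(x_j)$. A vertex $y\in X_J^b$ lies outside all the balls $N^{\leq l_j-b-1}(x_j)$, $j\in J$, and has a neighbour in each of the corresponding spheres. Choose one such neighbour for each $j$, and group the indices with the same choice. This gives a partition $\Pi$ of $J$ and distinct neighbours of $y$ in the sets $X^{b+1}_{J'}$, $J'\in\Pi$. The pairs involved are unexposed or known non-edges, and they are disjoint for different $y$. By Lemma~\ref{lem:chernoff}, with probability $1-n^{-q-1}$,
\[
|X_J^b|=O\Big(n\sum_\Pi\prod_{J'\in\Pi}p|X_{J'}^{b+1}|+\log n\Big).
\]
Since $p|X^{b+1}_{J'}|=\Delta^{-b}z_{J'}^{b+1}$, we get $z_J^b=O(\sum_\Pi\prod_{J'}z^{b+1}_{J'}+\Delta^{-g})$. This completes the induction.
\end{proof}

\subsection{The Upper Bound for Small $\lambda$}\label{sec:small}

Fix $\delta\in(0,1)$, and suppose $\lambda\leq c_0$ for a sufficiently small $c_0=c_0(\varepsilon,\delta)$. Implicit constants may depend on $\delta$ but not on $c_0$. Put
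\[
\mu=\frac{\log n}{2\log(1/\lambda)},\qquad s=\frac{\mu\Delta}{\lambda}=\frac{\mu n}{\Delta^k}.
\]
From $\lambda>1/\Delta$ and $k\gg\log\Delta$ we get
\begin{equation}\label{eq:mu}
\mu\gg\log\Delta,\qquad \kappa\mu\gg\log n,\qquad k\mu\gg\log n.
\end{equation}

The algorithm makes four independent random choices.
\begin{itemize}
\item It draws a set $S_1$ of $\lceil(1+2\delta)s\rceil$ landmarks and a set $S_2$ of $\lceil\delta s\rceil$ landmarks, and queries them against all vertices.
\item It draws two sets $P,P'\subseteq V\times V$, each containing every pair independently with probability $\delta s/n=\delta\mu/\Delta^k$, and queries these pairs.
\end{itemize}
W.h.p.\ this makes at most $(1+6\delta)ns$ queries. We show that $G$ can be decoded w.h.p. For one fixed $\delta$, this gives $O(n\Delta\log n/h)$ queries when $\lambda\leq c_0$. For generic $p$, letting $\delta\to0$ slowly gives the sharp upper bound of Theorem~\ref{thm:sharp}.

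Call $v$ \emph{covered} if $N^k(v)$ contains at least $(1+\delta)\mu$ landmarks of $S_1$. Let $K$ be the graph joining two covered vertices when they are $(S_1\cup S_2)$-pseudo-neighbours. The decoder knows which vertices are covered, and it knows $K$. Let $F=K\setminus G$ be the graph of false edges.

The analysis rests on four claims, each of which holds w.h.p. The first is where the constant $1/2$ is obtained.

\begin{claim}\label{cl:few}
Every covered vertex has at most $\Delta^{O(1)}$ covered $S_1$-pseudo-neighbours.
\end{claim}

\begin{claim}\label{cl:scattered}
The uncovered vertices form a scattered set, and so do the endpoints of the edges of $F$. The maximum degree of $F$ is less than $\kappa$. For all $b,z\in V$, fewer than $\kappa$ vertices of $N^1(z)\setminus N^{\leq1}(b)$ are $S_2$-pseudo-neighbours of $b$.
\end{claim}

\begin{claim}\label{cl:balls}
For every covered $v$ and $1\leq l\leq k$, we have $|N_K^{\leq l}(v)\,\triangle\,N^l(v)|=o(\Delta^l)$.
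\end{claim}

\begin{claim}\label{cl:all}
From the answers on $S_1,S_2$ and $P$, the decoder can compute for every vertex $v$ sets $A^1(v)\subseteq\dots\subseteq A^k(v)$ such that $|A^l(v)|=\Theta(\Delta^l)$ and $|A^l(v)\setminus N^l(v)|=o(\Delta^l)$.
\end{claim}

We first deduce that $G$ can be decoded. Call a pair \emph{short} if its distance is at most $k+1$, and \emph{long} otherwise. For distinct $u,v$, let
\[
T(u,v)=\bigcup_{1\leq j\leq k/3}A^j(u)\times A^{k-j}(v).
\]
The first factors are nested and grow geometrically. So only a proportion $O(1/\Delta)$ of each block lies in earlier blocks, and $|T(u,v)|=\Theta(k\Delta^k)$.

If $uv$ is an edge, then a proportion $1-o(1)$ of $T(u,v)$ is short. If it is not, Lemma~\ref{lem:long} with $r=1$ shows that the proportion of short pairs is $O(\lambda)+o(1)<1/3$. The set $P'$ is independent of $T(u,v)$ and contains $\Omega(k\mu)\gg\log n$ of its pairs in expectation. By Lemma~\ref{lem:chernoff}, w.h.p.\ the edges of $G$ are exactly the pairs $uv$ for which most of $P'\cap T(u,v)$ is short.

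\medskip
It remains to prove the claims. We will use that, by Lemma~\ref{lem:main}(a) with $i=0$,
\begin{equation}\label{eq:overlap}
|N^l(w)\cap N^l(w')|=O(\Delta^{l-1})\qquad\text{for all }w\neq w'\text{ and }l\leq k.
\end{equation}

\begin{proof}[Proof of Claim~\ref{cl:few}]
Let $q=\lceil2/\delta\rceil$, and take $D$ from Lemma~\ref{lem:multi} for $q+1$ vertices. Suppose a covered vertex $v$ has more than $\Delta^{D+1}$ covered $S_1$-pseudo-neighbours. We can then greedily choose $w_1,\dots,w_q$ among them so that $v,w_1,\dots,w_q$ are at pairwise distance more than $D$.

Fix any tuple of vertices that are this far apart. For $x\in V$, let $J(x)=\{j:x\in N^k(w_j)\}$. Put $f(x)=0$ if $x$ is a witness of some pair $vw_j$. Otherwise put
\[
f(x)=\begin{cases}\lambda^{-q-|J(x)|}&\text{if }x\in N^k(v),\\ \lambda^{-|J(x)|}&\text{if }x\notin N^k(v).\end{cases}
\]
We bound $\Ex f(x)$ for uniform $x$ using Lemma~\ref{lem:multi}, treating each value $J$ of $J(x)$ separately.
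\begin{itemize}
\item If $x\in N^k(v)$ and $f(x)>0$, then $x\in N^{\leq k+1}(w_j)$ for all $j$. Since $\lambda\Delta>1$, these vertices contribute
\[
O\big((\lambda/\Delta)^{1+|J|}\lambda^{q-|J|}\lambda^{-q-|J|}\big)=O\big((\lambda/\Delta)(\lambda\Delta)^{-|J|}\big)=O(\lambda/\Delta).
\]
\item If $x\notin N^k(v)$, $J\neq\emptyset$ and $f(x)>0$, then $x\in N^{\leq k+1}(v)$. These vertices contribute $O\big(\lambda(\lambda/\Delta)^{|J|}\lambda^{-|J|}\big)=O(\lambda/\Delta)$.
\item All other vertices have $f(x)\leq1$.
\end{itemize}
Thus $\Ex f\leq1+O(\lambda/\Delta)$. As $c_0$ is small, $\Ex\prod_{x\in S_1}f(x)\leq e^{O(\mu)}\leq n^{1/2}$.

If all vertices of the tuple are covered and no $vw_j$ has a witness in $S_1$, then this product is at least $\lambda^{-2q(1+\delta)\mu}=n^{(1+\delta)q}$. By Markov's inequality, the probability that this happens for some tuple is at most $n^{q+1}\,n^{1/2-(1+\delta)q}\leq n^{-1/2}$.
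\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:scattered}]
Consider $\kappa$ typical vertices in a ball of radius $2$. By Lemma~\ref{lem:growth} and \eqref{eq:overlap}, their spheres of radius $k$ cover $(1-o(1))\kappa\Delta^k$ vertices. The expected number of landmarks of $S_1$ in this union is $(1+2\delta-o(1))\kappa\mu$. If all $\kappa$ vertices are uncovered, there are fewer than $(1+\delta)\kappa\mu$, which has probability $e^{-\Omega(\kappa\mu)}$. There are $n\Delta^{O(\kappa)}$ choices for the vertices. So \eqref{eq:mu} and Lemma~\ref{lem:basic}(ii) show that the uncovered vertices are scattered.

Now condition on $S_1$. Let $w_1w_1',\dots,w_\kappa w'_\kappa$ be non-edges with $w_1,\dots,w_\kappa$ distinct. By Lemma~\ref{lem:main}(a), each set $N^k(w_j)\setminus N^{\leq k+1}(w'_j)$ has $\Omega(\Delta^k)$ vertices. By \eqref{eq:overlap}, their union has $\Omega(\kappa\Delta^k)$ vertices. So the probability that none of these non-edges has a witness in $S_2$ is $e^{-\Omega(\kappa\mu)}$.

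If one of the three remaining assertions fails, then there are such non-edges with no witness in $S_2$, of one of the following kinds.
\begin{itemize}
\item The $w_j$ lie in one ball of radius $2$, and each $w'_j$ is a covered $S_1$-pseudo-neighbour of the covered vertex $w_j$.
\item The $w'_j$ all equal one covered vertex, and the $w_j$ are covered $S_1$-pseudo-neighbours of it.
\item The $w'_j$ all equal $b$, and the $w_j$ lie in $N^1(z)$.
\end{itemize}
By Claim~\ref{cl:few} there are at most $n^2\Delta^{O(\kappa)}$ such configurations, and \eqref{eq:mu} finishes the proof.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:balls}]
The graph $K$ contains every edge of $G$ between covered vertices. So Lemma~\ref{lem:avoid} gives $|N^l(v)\setminus N_K^{\leq l}(v)|=O(\kappa\Delta^{l-1})$.

For the other direction, let $\beta$ be the maximum of $|N_{G\cup F}^{\leq l'}(w)|/\Delta^{l'}$ over all $w$ and all $l'<l$. A vertex of $N^{\leq l}_{G\cup F}(v)\setminus N^{\leq l}(v)$ is reached by going to an endpoint of $F$ in some $N^j(v)$, crossing an edge of $F$, and making at most $l-j-1$ further steps. By Claim~\ref{cl:scattered}, the number of such vertices is
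\[
\sum_{j<l}O\big(\kappa\Delta^{\max(j-2,0)}\cdot\kappa\cdot\beta\Delta^{l-j-1}\big)=O(\beta\kappa^2\Delta^{l-1})=o(\beta\Delta^l).
\]
This holds for every $v\in V$, so $\beta=O(1)$ by induction on $l$. Since also $|N^{\leq l-1}(v)|=O(\Delta^{l-1})$, the claim follows.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:all}]
For covered $v$, take $A^l(v)=N_K^{\leq l}(v)$. For an uncovered vertex, we will find a large set that consists almost entirely of its neighbours.

Let $m=\lceil c\Delta\rceil$, where $c=c(\varepsilon)>0$ is small enough for two things to hold. First, every vertex has at least $m$ covered neighbours. Second, for every $m$-set $C$, every $w\in C$ and every $l\leq k$, at least half of $N^l(w)$ lies in no other sphere $N^l(w')$ with $w'\in C$. This is possible by \eqref{eq:overlap}. Call these vertices the \emph{private part} of $N^l(w)$.

For a set $C$ of $m$ covered vertices, put
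\[
X^l(C)=\bigcup_{w\in C}N_K^{\leq l}(w),\qquad T(C)=\bigcup_{1\leq j\leq k/3}X^j(C)\times X^{k-1-j}(C).
\]
By Claim~\ref{cl:balls}, $X^l(C)$ has size $\Theta(\Delta^{l+1})$ and differs from $\bigcup_{w\in C}N^l(w)$ in $o(\Delta^{l+1})$ vertices. As before, only a proportion $O(1/\Delta)$ of each block of $T(C)$ lies in earlier blocks. So $|T(C)|=\Theta(k\Delta^{k+1})$.

The \emph{score} of $C$ is the proportion of short pairs in $P\cap T(C)$. The expected size of $P\cap T(C)$ is $\Omega(k\mu\Delta)\gg m\log n$. By Lemma~\ref{lem:chernoff} and a union bound over at most $n^m$ sets, w.h.p.\ every score is within $o(1)$ of the proportion of short pairs in $T(C)$.

For uncovered $b$, let $C_b$ have the highest score among all sets of $m$ covered $S_2$-pseudo-neighbours of $b$. Any $m$ covered neighbours of $b$ form an eligible set of score $1-o(1)$. Hence only a proportion $o(1)$ of $T(C_b)$ is long.

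Suppose $\eta m^2$ ordered pairs $w,w'\in C_b$ satisfy $d(w,w')\geq3$. For each of them, Lemma~\ref{lem:long} with $r=2$ gives $\Omega(\Delta^{k-1})$ long pairs between the private parts of $N^j(w)$ and $N^{k-1-j}(w')$; here we use that $c_0$ is small. These long pairs are distinct for different $(w,w')$. So each block of $T(C_b)$ contains $(\Omega(\eta)-o(1))\Delta^{k+1}$ long pairs. It follows that $\eta=o(1)$.

Choose $u\in C_b$ within distance $2$ of all but $o(m)$ vertices of $C_b$. Paths of length at most $2$ between these vertices lie in $N^{\leq3}(u)$. By Lemma~\ref{lem:basic}(iii), this ball induces a tree, which we root at $u$, plus at most one edge. The extra edge lies on $O(\Delta)$ paths of length at most $2$. Apart from $O(m)$ pairs formed with a parent or a grandparent, vertices of $C_b$ at distance at most $2$ in the tree are siblings. So all but $o(m^2)$ pairs of $C_b$ are pairs of siblings. Therefore some vertex $z$ is adjacent to all but $o(m)$ vertices of $C_b$.

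By the last assertion of Claim~\ref{cl:scattered}, all but $o(m)+\kappa=o(m)$ vertices of $C_b$ are neighbours of $b$. The sets $A^l(b)=X^{l-1}(C_b)$ thus have size $\Theta(\Delta^l)$, with $o(\Delta^l)$ vertices outside $N^{\leq l}(b)$ and $O(\Delta^{l-1})$ vertices in $N^{\leq l-1}(b)$. This proves the claim.
\end{proof}

\subsection{The Upper Bound for Large $\lambda$}

Now let $\lambda>c_0$, so that $h=\Theta(\lambda e^{-\lambda})$. Let $M$ be a large constant. Query $\lceil M\Delta\log n/h\rceil$ landmarks against all vertices. Also query each ordered pair independently with probability $Me^\lambda\log n/\Delta^k$. W.h.p.\ this makes $O(n\Delta\log n/h)$ queries.

Call $v$ \emph{heavy} if $\omega_v>1+1/\log\Delta$. By Lemma~\ref{lem:main}(b) and $\lambda<\log\Delta$, a non-edge with an endpoint that is not heavy has $\Omega(\Delta^ke^{-\lambda})$ witnesses. W.h.p.\ each such non-edge has a witness among the landmarks. A vertex is then heavy exactly when it has more than $(1+1/\log\Delta)\Delta$ pseudo-neighbours. The pseudo-neighbours of any other vertex are its neighbours. So the decoder knows the graph $K\subseteq G$ formed by the edges that have an endpoint which is not heavy.

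If $\Delta\geq\log^{3/2}n$, then $K=G$ by Lemma~\ref{lem:basic}(ii). Assume otherwise, so that $k\geq\sqrt\Delta$. Say that $(x,y)$ \emph{refutes} $uv$ if
\[
d(x,y)>d_K(x,u)+1+d_K(v,y).
\]
An edge is never refuted. It suffices to show that every non-edge $uv$ has $\Omega(\Delta^ke^{-\lambda})$ refuting pairs. Then w.h.p.\ one of them is queried for every non-edge, and the decoder outputs the pairs that are not refuted.

The heavy vertices are scattered. So by Lemma~\ref{lem:avoid}, for every vertex $w$ and $1\leq l\leq k$, all but $O(\kappa\Delta^{l-1})$ vertices $y\in N^l(w)$ have $d_K(w,y)=l$.
\begin{itemize}
\item Suppose $e^{-\lambda}\geq\Delta^{-1/2}$. By Lemma~\ref{lem:main}(a), $u$ has $\Omega(\Delta)$ neighbours $x$ that are not heavy and satisfy $d(x,v)>2$. For each of them, Lemma~\ref{lem:main}(b) with $i=2$ gives $\Omega(\Delta^{k-1}e^{-\lambda})$ vertices $y\in N^{k-1}(v)$ with $d(x,y)>k+1$. For all but $O(\kappa\Delta^{k-2})$ of these vertices, which is a negligible proportion, $(x,y)$ refutes $uv$.
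\item Suppose $e^{-\lambda}<\Delta^{-1/2}$. Since $\Delta^k=o(n)$, Lemma~\ref{lem:long} with $r=1$ gives $\Omega(\Delta^{k-1})$ refuting pairs in $N^j(u)\times N^{k-1-j}(v)$ for each $1\leq j\leq k/3$. In total there are $\Omega(k\Delta^{k-1})=\Omega(\Delta^ke^{-\lambda})$.
\end{itemize}
This completes the proof of the upper bounds in Theorem~\ref{thm:sharp}.

\subsection{The Lower Bound}

By fixing its random choices, we may assume that the algorithm queries a fixed set of $Q$ pairs. Let $Z$ be the list of answers. All pairs have the same distance distribution, so $H(Z)\leq Q\,H(d(u,v))$.

Distinguish three events: success, failure on a graph with at most $n\Delta$ edges, and failure on a graph with more. The last has probability $e^{-\Omega(n)}$. Hence
\[
H(G\mid Z)\leq\log3+o(1)\cdot O(n\Delta\log n)+e^{-\Omega(n)}n^2=o(n\Delta\log n).
\]
Also $H(G)\sim\binom n2p\log(1/p)\sim\frac12n\Delta\log n$. Therefore $Q\geq(1-o(1))H(G)/H(d(u,v))$, and it remains to bound $H(d(u,v))$.

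Choose $r$ such that $\nu=\Delta^r/n\in(1/\Delta,1]$, and write $d=d(u,v)$. Counting paths gives $\Pr(d=j)\leq\Delta^j/n$.

For $b\in\{1,2\}$, expose the balls $N^{\leq r-1}(u)$ and $N^{\leq b}(v)$. If $d>r+b$, they are disjoint, and none of the unexposed pairs between their outer spheres is an edge. Except with probability $O(\Delta^{-4})$, both $u$ and $v$ are typical and the event of Lemma~\ref{lem:growth} holds. The product of the sizes of the two spheres is then at least $(1-4/\log\Delta)\Delta^{r-1+b}$. Thus
\[
\Pr(d>r+b)\leq\exp\big(-(1-4/\log\Delta)\nu\Delta^b\big)+O(\Delta^{-4}).
\]
It follows that $\Pr(d>r+1)=O(e^{-\nu\Delta}+\Delta^{-4})$ and $\Pr(d>r+2)=O(\Delta^{-4})$.

We use that $x\log(e/x)$ is increasing on $[0,1]$ and that $x\log(1/x)\leq1-x$. The contributions to $H(d)$ are as follows.
\begin{itemize}
\item The values $j\leq r$ contribute at most $\nu\log(1/\nu)+O(\nu)$.
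\item The value $r+1$ contributes at most $\Pr(d\neq r+1)=O(\nu+e^{-\nu\Delta})$.
\item The value $r+2$ contributes $O(\nu\Delta e^{-\nu\Delta}+\Delta^{-3})$.
\item The remaining values, of which there are at most $n$, contribute $O(\Delta^{-4}\log n)=O(\Delta^{-3})$.
\end{itemize}
Altogether,
\[
H(d)\leq\nu\log(1/\nu)+O(\nu+\nu\Delta e^{-\nu\Delta})=O\big(\varphi(\nu)+\varphi(\nu\Delta)\big)=O(h).
\]
Hence $Q=\Omega(n\Delta\log n/h)$.

If $p$ is generic, then $\nu=\lambda=o(1)$ and $e^{-\nu\Delta}\leq1/\Delta$. So $H(d)\leq(1+o(1))\lambda\log(1/\lambda)$, and
\[
Q\geq(1-o(1))\frac{H(G)}{H(d)}\geq(1-o(1))\frac{n\Delta\log n}{2\lambda\log(1/\lambda)}.
\]
Section~\ref{sec:small} attains the last expression, so both inequalities are asymptotically tight. This proves Theorem~\ref{thm:sharp}.\qed

\begin{proof}[Proof of Corollary~\ref{cor}]
Run the algorithm of Section~\ref{sec:small}, and let $K$ now denote its output. If $K$ has at most $n\Delta$ edges, query them all. Accept if they are all edges of $G$ and every other pair is refuted, with respect to $K$, by a pair of $P'$. An accepted output is equal to $G$.

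By Lemma~\ref{lem:long}, every non-edge has $\Omega(k\Delta^k)$ refuting pairs with respect to $G$. By \eqref{eq:mu}, w.h.p.\ $P'$ contains one for every non-edge. So we accept w.h.p.

If we do not accept, we run the algorithm of Theorem~\ref{thm:main}. Since $\lambda=o(1)$, the proof of that theorem bounds its expected cost given $G$ by $O(n\Delta\log n/h)$ plus a term whose mean over $G$ is $o(n)$. This step therefore adds $o(n\Delta\log n/h)$ to the expectation. Substituting $\lambda=\Delta^{-a}$ gives the stated bound.
\end{proof}

\begin{thebibliography}{GGJZ17}
\bibitem[AJS19]{AJS} M. Aldridge, O. Johnson and J. Scarlett. Group testing: an information theory perspective. arXiv:1902.06002, 2019.
\bibitem[Bas24]{Bas} P. Bastide. Distance reconstruction of sparse random graphs. arXiv:2407.17376, 2024.
\bibitem[BEE+06]{BEE} Z. Beerliova, F. Eberhard, T. Erlebach, A. Hall, M. Hoffmann, M. Mihal'\'ak and L. S. Ram. Network discovery and verification. \emph{IEEE Journal on Selected Areas in Communications}, 24(12):2168--2181, 2006.
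\bibitem[BG26]{BG} A. Buraczewski and P. Gawrychowski. Better bounds for graph reconstruction. arXiv:2611.12619, 2026.
\bibitem[DHM26]{DHM} J. D\'iaz, H. Hartle and C. Moore. The metric dimension of sparse random graphs. \emph{Electronic Journal of Combinatorics}, 33(1), 2026. arXiv:2504.21244.
\bibitem[GGJZ17]{GGJZ} V. Gandikota, E. Grigorescu, S. Jaggi and S. Zhou. Nearly optimal sparse group testing. arXiv:1708.03429, 2017.
\bibitem[Hei89]{Hein} J. Hein. An optimal algorithm to reconstruct trees from additive distance data. \emph{Bulletin of Mathematical Biology}, 51(5):597--603, 1989.
\bibitem[J{\L}R00]{JLR} S. Janson, T. {\L}uczak and A. Ruci\'nski. \emph{Random Graphs}. Wiley, 2000.
\bibitem[KMZ18]{KMZ} S. Kannan, C. Mathieu and H. Zhou. Graph reconstruction and verification. \emph{ACM Transactions on Algorithms}, 14(4), 2018.
\bibitem[KZ25]{KZ} M. Krivelevich and M. Zhukovskii. Reconstructing random graphs from distance queries. In \emph{ESA 2025}, LIPIcs 351, 30:1--30:17. arXiv:2404.18318.
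\bibitem[MZ23]{MZ} C. Mathieu and H. Zhou. A simple algorithm for graph reconstruction. \emph{Random Structures \& Algorithms}, 2023. arXiv:2112.04549.
\end{thebibliography}

\end{document}
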